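# Sharp Sample Thresholds for the Stability of Random-feature Approximations of Koopman Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

A Koopman generator fitted by gEDMD makes predictions through its exponential, so the growth of the fitted semigroup matters as much as the accuracy of the fit. For regular sampling densities, this growth is controlled in the infinite-data limit. We ask whether sampling noise alone can destroy that control when the dictionary consists of random ReLU features, and how much data restores it. Consider a scalar system with $n$ SWIM-sampled neurons and $M\ge n^{2+\epsilon}$ exact samples. We prove that a uniform exponential bound holds with probability tending to one if and only if $M/n^{9/2}\to\infty$. Below this threshold, the rescaled growth rate converges to an explicit Fréchet law. For nonlinear systems, the predicted flow converges in $L^2$ if and only if $M\log^2n/n^{9/2}\to\infty$, although the vector field is learned accurately throughout. For products of sampled neurons in dimension $d$, the stability threshold is $n^{3(d+2)/2}$, and we again identify the limit law. The instability is caused by triples of nearly coincident neurons, and deleting them lowers the data requirement by a power of $n$.

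## 1 Introduction

The Koopman framework represents a nonlinear flow by a linear semigroup acting on observables. The gEDMD algorithm (Klus et al., 2020) fits the generator of this semigroup by least squares on the span of a dictionary. Čukarska et al. (2026) proposed DRAGONS, which draws the dictionary with the SWIM algorithm (Bolager et al., 2023) and thus avoids iterative training.

Their analysis singles out exponential boundedness as the link between a convergent generator and convergent trajectories. They show that it can fail when a dictionary function concentrates on a cusp of the sampling density. They also show that it is preserved for quasi-contractive systems once the sample size exceeds an unspecified threshold.

The algorithm, however, only sees the empirical measure, which is irregular even when the density is constant. A random dictionary also contains concentrated functions that nobody placed there on purpose. This raises the question that we study: **do sampled features and sampled data produce such a counterexample by themselves, and at what sample size do they stop?**

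They do, and they continue long after the regression has become accurate. Our contributions are as follows.

- We find the necessary and sufficient sample size for exponential boundedness, and the limit law of the growth rate below it (Theorem 1).
- We find the threshold for convergence of forecasts, which is smaller by exactly a factor $\log^2n$ (Theorem 2).
- We show that deleting nearly coincident neurons reduces the exponent by at least one third (Proposition 3).

To our knowledge, these are the first matching upper and lower sample bounds for the stability of gEDMD with a growing dictionary. Earlier work is discussed in Appendix A.

## 2 Methodology

### 2.1 Koopman generator & gEDMD

Let $\dot z=F(z)$ on $\mathcal X=[0,1]^d$, with flow $\varphi_t$, Koopman operators $\mathcal K^tg=g\circ\varphi_t$ and generator $\mathcal Lg=F\cdot\nabla g$. The data $z_1,\dots,z_M$ are i.i.d. from $\mu=\rho\,dx$, and the velocities $F(z_m)$ are known exactly. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of complex $L^2(\mu)$. A subscript $M$ indicates that $\mu$ is replaced by the empirical measure $\hat\mu$.

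On the span $V$ of the dictionary, the gEDMD generator $\hat{\mathcal L}:V\to V$ is defined by
$$\langle\hat{\mathcal L}u,v\rangle_M=\langle\mathcal Lu,v\rangle_M,\qquad u,v\in V.$$
In our setting the empirical Gram matrix is invertible with probability tending to one. We denote the largest real part of an eigenvalue by $s(\hat{\mathcal L})$.

### 2.2 Sampled ReLU dictionaries

In one dimension, SWIM draws a pair $(x^{(1)},x^{(2)})$ and builds a ReLU neuron with its kink at $x^{(1)}$. With vector field-driven sampling, the kinks are i.i.d. with density
$$q(x)\propto\int_0^1\frac{|F(y)-F(x)|}{|y-x|}\,dy .$$
This density is positive and Lipschitz for smooth nonconstant $F$. The same holds for uniform sampling and for flow-driven sampling with a fixed lag.

We draw $n$ neurons and append the state and the constant function. Their span is the space of continuous piecewise linear functions with these kinks, whatever the orientations of the neurons.

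For $d\ge2$, we draw $n$ kinks in each coordinate from densities $q_1,\dots,q_d$, and let $V$ be the tensor product of the resulting spaces. It has dimension $N=(n+2)^d$. We write $I$ for nodal interpolation onto $V$.

## 3 Theoretical results

This section states the results and sketches the arguments. Complete proofs are in Appendix B. All limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one.

**Assumption 1.**

- $F$ is real analytic near $\mathcal X$, no component of $F$ vanishes identically, and $F\cdot\nu\le0$ on $\partial\mathcal X$, where $\nu$ is the outer normal.
- The densities $\rho,q_1,\dots,q_d$ are positive and Lipschitz. All kinks and data points are independent.
- $M=M(n)\ge n^{(3d+1)/2+\epsilon}$ for some $\epsilon\in(0,1/4]$.

Density pathologies are thereby excluded. Indeed, for Lipschitz $u$,
$$\operatorname{Re}\langle\mathcal Lu,u\rangle=-\frac12\int_{\mathcal X}\operatorname{div}(\rho F)|u|^2dx+\frac12\int_{\partial\mathcal X}\rho\,F\cdot\nu\,|u|^2\le\omega_*\|u\|^2,\tag{1}$$
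where $\omega_*=\operatorname{ess\,sup}\,(-\operatorname{div}(\rho F)/2\rho)$. With infinite data, the Galerkin semigroup is therefore bounded by $e^{\omega_*t}$.

### 3.1 Exponential boundedness

The effect of finite data is measured by
$$\gamma=\big(n^{3(d+2)/2}/M\big)^{1/2}.$$
To describe its limit, let $\Pi_1,\dots,\Pi_d$ be independent Poisson processes on $[0,1]\times(0,\infty)^2$ with intensities $q_i(x)^3\,dx\,da\,db$. To each $p=(x_i,a_i,b_i)_{i\le d}\in\Pi_1\times\dots\times\Pi_d$, attach an independent standard normal variable $Z_p$. Set
$$Y=2^{-d}\sup_pZ_p\sqrt{v(p)},\qquad v(p)=\frac5{3\rho(x)}\Big(\sum_{i=1}^d\frac{F_i(x)^2}{a_ib_i}\Big)\prod_{i=1}^d\frac9{5(a_i+b_i)}.\tag{2}$$
We will show that $0<Y<\infty$ almost surely and that $Y$ has unbounded support. For $d=1$, it has the Fréchet law
$$\mathbb P(Y\le y)=e^{-\Lambda y^{-4/3}},\qquad\Lambda=\Big(\frac32\Big)^{2/3}\frac{\mathrm B(\frac13,\frac13)\,\Gamma(\frac76)}{4\sqrt\pi}\int_0^1\frac{q^3|F|^{4/3}}{\rho^{2/3}}\,dx.\tag{3}$$

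**Theorem 1 (Sharp threshold for exponential boundedness).** *Under Assumption 1, there are a constant $C$ and random variables $Y_n$, converging in law to $Y$, such that w.h.p.*
$$|s(\hat{\mathcal L})-\gamma Y_n|\le C(1+\gamma/\log n).$$
*In particular, $s(\hat{\mathcal L})/\gamma\to Y$ in law if $M/n^{3(d+2)/2}\to0$.*

*Moreover, there exist constants $W,\omega$ such that*
$$\mathbb P\big(\|e^{t\hat{\mathcal L}}\|\le We^{\omega t}\text{ for all }t\ge0\big)\to1$$
*if and only if $M/n^{3(d+2)/2}\to\infty$. In that case, any $W>1$ and $\omega>\omega_*$ will do.*

*Proof sketch.* Take $d=1$. The closest triples of kinks have width $h$ of order $n^{-3/2}$, and each spans a narrow hat function. The diagonal entry of the generator at this hat is a difference of two terms of order $1/h$, estimated from about $Mh$ samples. Its error is therefore of order $h^{-1}(Mh)^{-1/2}$, which is $\gamma$.

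A large diagonal entry need not cause growth, since transport may carry the disturbance away. We show that the hat instead couples to one other function and forms an oscillator with frequency of order $n^{5/4}$. The surrounding mesh cannot propagate this frequency, so the mode is trapped and grows. Half of its mass lies on the hat, which explains the factor $2^{-d}$ in (2). ∎

### 3.2 Convergence of the trajectories

An unstable mode could be harmless if the observables of interest did not excite it. The next theorem shows that they do.

**Theorem 2 (Sharp threshold for forecasting).** *Under Assumption 1, the learned vector field satisfies $\|\hat{\mathcal L}x_i-F_i\|\le Cn^{-2}\log^2n$ w.h.p. Fix $t>0$ and let $\mathcal E_n$ be either of the following errors:*

1. *$\mathcal E_n=\sup_{\|g\|_{C^r}\le1}\|e^{t\hat{\mathcal L}}Ig-\mathcal K^tg\|$, for any $d$ and any fixed integer $r\ge2$;*
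2. *$\mathcal E_n=\|e^{t\hat{\mathcal L}}x-\varphi_t\|$, for $d=1$ and $F$ not affine.*

*Then $\mathcal E_n\to0$ in probability if and only if*
$$M\log^2n\,/\,n^{3(d+2)/2}\to\infty.$$
*If this ratio tends to zero, then $(t\gamma)^{-1}\log\mathcal E_n\to Y$ in law, and in particular $\mathcal E_n\to\infty$ in probability.*

*Proof sketch.* The consistency error is polynomially small, so growth by a factor $n^{o(1)}$ is harmless. Conversely, the interpolation error of a nonlinear $F$ gives the state an overlap of at least $n^{-15/4-o(1)}$ with the fastest-growing mode. An invariant cone argument shows that other modes cannot cancel this component. ∎

For example, take the logistic equation $\dot x=x(1-x)$ with uniform data and $M=n^4$. The error of the vector field is $O(n^{-2}\log^2n)$. The error of the predicted flow is $\exp\big((tY_n+o_{\mathbb P}(1))\,n^{1/4}\big)$.

### 3.3 Pruning the dictionary

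In each coordinate, scan the kinks from left to right. Delete a kink if it lies within $1/n$ of an endpoint or of the last retained kink.

**Proposition 3.** *Replace the third item of Assumption 1 by $M\ge n^{d+2}\log n$. With the pruned dictionary, w.h.p. $\|e^{t\hat{\mathcal L}}\|\le2e^{Ct}$ for all $t\ge0$, and $\mathcal E_n=O(n^{-1}\log n)$ for each fixed $t$.*

In the logistic example, the same data therefore give convergent forecasts once some neurons are discarded.

## 4 Conclusion

A regular density and an accurate regression do not make gEDMD stable. With sampled ReLU features, the growth of the fitted semigroup is decided by a few nearly coincident neurons. We have determined this growth rate and the sample sizes at which it stops affecting stability and forecasts.

**Limitations.** For $d\ge2$, our dictionary consists of products of neurons. The threshold for the ridge functions that SWIM draws in those dimensions remains open. We treat unregularised least squares with a dictionary independent of the data, and a truncated SVD may remove the offending modes. Divergence is proved in $L^2(\mu)$, and we do not claim it for a typical initial state. Finally, Proposition 3 is only a sufficient condition.

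## A Related Works

**Exponential boundedness of gEDMD.** The closest work is Čukarska et al. (2026), from which we take the idea that one concentrated function can destabilise the approximation. Their counterexample uses exact integrals, a singular density and a designed dictionary. Ours arises for regular densities and typical sampled dictionaries. It is consistent with their convergence theorem, whose data requirement it determines for the dictionaries considered here.

**Finite-data bounds.** Nüske et al. (2023), Zhang and Zuazua (2023) and Llamazares-Elias et al. (2024) give sufficient sample sizes for approximating the projected generator. The last two include finite element dictionaries. Recent discrete-time bounds include Fassler et al. (2026) and Abuduweili et al. (2026). Wormell (2026) bounds the displacement of eigenvalues by sampling error for a fixed dictionary. Our results add necessity and the asymptotic size of the instability as the dictionary grows.

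**Stability of least squares.** Sampling rates for stable regression are studied by Cohen et al. (2013) and Xu and Zhang (2024). Mao et al. (2026) show that nearly coincident ReLU neurons worsen inverse inequalities, and give sufficient sample sizes for stationary PDE solvers. In our entire range of $M$, the regression itself is stable (Lemma 3). The failure appears only on exponentiation.

**Inexact quadrature for transport.** It is well known that quadrature errors can break the identity (1). See Goodman et al. (1994) for Fourier collocation and Tominec et al. (2021) for oversampled radial basis functions.

**Techniques.** Poisson limits for close points are classical (Silverman and Brown, 1978). Extreme eigenvalues governed by a few large entries also occur for heavy-tailed symmetric matrices (Soshnikov, 2004). Our localisation argument adapts Demko et al. (1984). The use of diagonal dominance for linear spline projections goes back to Ciesielski (1963).

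## B Proofs

### B.1 Assumptions & Notation

Assumption 1 holds until the proof of Proposition 3. Put
$$\ell=\log n,\qquad\delta=n^{-\epsilon/2},\qquad R=\lceil n^{\epsilon/10}\rceil .$$
Constants $c,C>0$ do not depend on $n$ or $M$. We write $A\lesssim B$ or $A=\tilde O(B)$ if $|A|\le\ell^CB$ for large $n$, and $A\approx B$ if $A\lesssim B\lesssim A$. Note that
$$\gamma\le\delta n^{5/4},\qquad nR^2\lesssim\delta n^{5/4},\qquad n^{-1/4}\le\delta.$$

In one coordinate, let $0=\xi_0<\xi_1<\dots<\xi_{n+1}=1$ be the endpoints and kinks, and let $h_j=\xi_j-\xi_{j-1}$. Let $m_j$ be the length of the support of the hat function at $\xi_j$, and $\underline h_j$ the length of the shortest cell in that support. Let $e_j$ be this hat scaled to height $\sqrt{3/m_j}$. For the Lebesgue inner product $(\cdot,\cdot)$,
$$(e_j,e_j)=1,\qquad(e_j,e_{j+1})=\frac{h_{j+1}}{2\sqrt{m_jm_{j+1}}},\qquad(e_{j+1}',e_j)=-(e_j',e_{j+1})=\frac3{2\sqrt{m_jm_{j+1}}}.\tag{4}$$
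Define
$$\theta_j=n^{-9/4}\,m_j^{-1}\,\underline h_j^{-1/2},$$
and call the node $j$ *critical* if $\theta_j\ge\ell^{-6d-12}$.

For a grid node $j=(j_1,\dots,j_d)$, let $\xi_j$ be its position, $\rho_j=\rho(\xi_j)$ and $e_j=\bigotimes_ie_{j_i}$. A grid node is critical if every $j_i$ is. We write $u=\sum_ju_je_j$ for $u\in V$.

Integration cell by cell shows that the Lebesgue Gram matrix of the $e_j$ has spectrum in $[2^{-d},(3/2)^d]$, on any mesh. Thus $\|u\|$ is uniformly equivalent to the Euclidean norm of the coefficients. Each $e_j$ overlaps at most $3^d$ basis functions, so entrywise bounds on Galerkin matrices give operator bounds.

We use Bernstein's inequality in the following form. For bounded real $g$ and $y>0$, with probability at least $1-2e^{-y}$,
$$\Big|\int g\,d(\hat\mu-\mu)\Big|\le\|g\|\sqrt{2y/M}+2\|g\|_\infty\,y/M.\tag{5}$$
It is always applied conditionally on the kinks.

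### B.2 Geometry of the Sampled Dictionary

**Lemma 1 (Clusters are isolated).** *W.h.p., the following hold in each coordinate.*

1. *For all $k$, $n^{-2}\lesssim h_k\le C\ell/n$ and $\theta_k\le\ell$. There are $\tilde O(1)$ critical nodes.*
2. *Every critical node $j$ satisfies $R+1<j<n-R$, $\;h_j,h_{j+1}\approx n^{-3/2}$ and $h_{j-1},h_{j+2}\approx n^{-1}$. The other cells of its window $[\xi_{j-R-1},\xi_{j+R+1}]$ are longer than $1/(nR^2)$.*

*In particular, no other node $k$ with $|k-j|\le R$ is critical.*

*Proof.* Up to bounded factors, the $h_k$ are the spacings of $n$ uniform points. Any $i\le n$ such spacings have joint density at most $n^i$, and each exceeds $h$ with probability $(1-h)^n$. Union bounds give the bounds on $h_k$. They also show that w.h.p. the first and last $R+2$ cells exceed $1/(nR^2)$, so nodes near the endpoints are not critical.

Let $a\le b$ be the two cell lengths at an interior node, multiplied by $n^{3/2}$. Then $\theta_j\ge y$ implies $a\le\min\{b,(by)^{-2}\}$. Integrating over this region gives, for $k\ne j,j+1$,
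$$\mathbb P(\theta_j\ge y)\le\frac C{ny^{4/3}},\qquad\mathbb P\big(\theta_j\ge y,\ m_j\ge Kn^{-3/2}\big)\le\frac C{ny^2K},\qquad\mathbb P\big(\theta_j\ge y,\ h_k\le\tfrac\eta n\big)\le\frac{C\eta}{ny^{4/3}}.\tag{6}$$
Sum these bounds over $j$. The first gives the rest of item 1. The second, with $K$ a large power of $\ell$, gives $m_j\lesssim n^{-3/2}$ at all critical nodes. Then $\theta_j\le\ell$ forces $\underline h_j\gtrsim n^{-3/2}$. Finally, apply the third bound with $\eta=\ell^{-C}$ for $k=j-1,j+2$, and with $\eta=R^{-2}$ for the other $O(R)$ cells of the window. ∎

For a critical node $j$ in one coordinate, let $U_j=\operatorname{span}\{e_k:|k-j|\le R\}$, and let $P$ be the Lebesgue orthogonal projection onto $U_j$. Define $\Omega_j>0$ and a real function $f_j$ by
$$Pe_j'=\Omega_jf_j,\qquad(f_j,f_j)=1.$$
Since $(e_j',e_j)=0$, we have $(f_j,e_j)=0$. For real $u\in U_j$,
$$\Omega_j(f_j,u)=(e_j',u)=\tfrac12\sqrt{3/m_j}\,\big(u(\xi_{j-1})-u(\xi_{j+1})\big).\tag{7}$$
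Maximising over unit vectors $u$ and using $m_{j\pm1}\approx n^{-1}$ gives $\Omega_j\approx n^{5/4}$.

For $d=1$, we also define $\beta(x)=(x-\xi_{k-1})(\xi_k-x)$ on each cell $[\xi_{k-1},\xi_k]$.

**Lemma 2 (Clusters are generic).** *W.h.p., every critical grid node $j$ satisfies*
$$\Big|\sum_i\kappa_iF_i(\xi_j)\Omega_{j_i}\Big|\gtrsim n^{5/4}\qquad\text{for all }\kappa\in\{-2,\dots,2\}^d\setminus\{0\}.\tag{8}$$
*If $d=1$ and $F$ is not affine, it also satisfies $|F''(\xi_j)\,(\beta,f_j)|\gtrsim n^{-5/2}$.*

*Proof.* We bound the expected number of critical nodes whose windows satisfy the bounds of Lemma 1 but violate a claim.

*Step 1: independent cell lengths.* Describe a window by the position $x=\xi_j$ and its $2R+2$ cell lengths. It contains $k=2R+3$ kinks, and the intensity of windows is
$$\frac{n!}{(n-k)!}\prod_{|i-j|\le R+1}q(\xi_i)\,\Big(1-\int_{\text{window}}q\Big)^{n-k}.$$
On the window, $q=q(x)(1+O(R\ell/n))$. Since $R^2\ell^2/n\to0$, the intensity is at most
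$$Cn\prod_{i=j-R}^{j+R+1}nq(x)\,e^{-nq(x)h_i}.$$
Expected numbers of grid nodes are thus at most $Cn^d$ times probabilities in a simpler model. In this model the position is uniform, and given the position, the lengths are independent exponentials with rates of order $n$. Each coordinate is then critical with probability $\tilde O(1/n)$.

*Step 2: the position.* A nonzero analytic function $g$ satisfies $\operatorname{Leb}\{x\in\mathcal X:|g(x)|\le\eta\}\le C\eta^c$. (Near each point, a directional derivative of some order is nonzero, so the one-dimensional sublevel set estimate applies.) The expected number of critical nodes in this set is $\tilde O(\eta^c)$. Taking $\eta=\ell^{-C}$ with $C$ large gives $|F_i(\xi_j)|\gtrsim1$ at all critical nodes w.h.p. In the scalar non-affine case, it also gives $|F''(\xi_j)|\gtrsim1$.

*Step 3: resonances.* Fix $\kappa$ and $i$ with $\kappa_i\ne0$. Vary $m=m_{j_i}$, keeping the position, the ratio $h_{j_i}/m$ and all other lengths fixed. For given nodal values, the norm of $u$ increases with $m$. By (7), $\sqrt m\,\Omega_{j_i}$ is therefore nonincreasing in $m$.

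Suppose the sum in (8) has modulus at most $\eta n^{5/4}$ at two admissible values $m<m'$. Then the two values of $\Omega_{j_i}$ have ratio $1+\tilde O(\eta)$, and so $m'/m\le1+\tilde O(\eta)$. The offending pairs $(h_{j_i},h_{j_i+1})$ thus fill an area $\tilde O(\eta n^{-3})$, which has probability $\tilde O(\eta/n)$. The expected number of offending nodes is $\tilde O(\eta)$, and $\eta=\ell^{-C}$ gives (8).

*Step 4: the overlap.* Let $d=1$ and $y_k=(P\beta)(\xi_k)$. By (7), it suffices to show $|y_{j+1}-y_{j-1}|\gtrsim n^{-2}$. The normal equations are
$$h_ky_{k-1}+2m_ky_k+h_{k+1}y_{k+1}=\tfrac12(h_k^3+h_{k+1}^3),\qquad|k-j|\le R,$$
with $y_{j\pm(R+1)}=0$. After row $k$ is divided by $m_k$, the diagonal is $2$ and the off-diagonal row sums are at most $1$. The inverse has maximum norm at most $1$, so $|y_k|\lesssim n^{-2}$.

Let $y^+$ solve the equations for $k>j$ with $h_{j+1}$ replaced by $0$. Let $y^-$ solve those for $k<j$ with $h_j$ replaced by $0$. The vector $y$ satisfies both normalised systems up to $\tilde O(n^{-5/2})$. Hence $y_{j\pm1}=y^\pm_{j\pm1}+\tilde O(n^{-5/2})$.

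Write $h=h_{j+2}$. Eliminating the unknowns with $k\ge j+3$ leaves
$$2y^+_{j+1}+y^+_{j+2}=\tfrac12h^2,\qquad hy^+_{j+1}+(2h+c_1)y^+_{j+2}=\tfrac12h^3+c_2.$$
Here $0<c_1\le3h_{j+3}$, and none of $c_1$, $c_2$, $y^-$ depends on $h$. It follows that
$$(3h+2c_1)(y^+_{j+1}-y^-_{j-1})=\tfrac12h^3+\tfrac12c_1h^2-c_2-(3h+2c_1)y^-_{j-1}.$$
This cubic has modulus at most $\eta n^{-3}$ only if $h$ is within $(2\eta)^{1/3}/n$ of a root. Given the position and all other lengths, that event has probability $O(\eta^{1/3})$. Taking $\eta=\ell^{-C}$ and using $3h+2c_1\lesssim1/n$ finishes the proof. ∎

### B.3 The Sampling Noise

Define
$$D_{jk}=\int e_j\,\mathcal Le_k\;d(\hat\mu-\mu),\qquad Y_n=\frac1{2^d\gamma}\max\Big\{0,\ \max_{j\text{ critical}}\frac{D_{jj}}{\rho_j}\Big\}.$$

**Lemma 3 (The noise concentrates on critical nodes).** *W.h.p., $|D_{jk}|\lesssim\gamma$ for all $j,k$, and every $u\in V$ satisfies $\|u\|_M^2=(1+\tilde O(n^{-1/4}))\|u\|^2$ and*
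$$\operatorname{Re}\langle\mathcal Lu,u\rangle_M=\operatorname{Re}\langle\mathcal Lu,u\rangle+\sum_{j\text{ critical}}D_{jj}|u_j|^2+O(\gamma/\ell)\|u\|^2.\tag{9}$$
*Moreover, for critical $j$,*
$$\langle u,e_j\rangle_M=\rho_ju_j+\tilde O(n^{-1/4})\|u\|.\tag{10}$$

*Proof.* In one coordinate, a cell shared by $e_j$ and $e_k$ has length at least $\sqrt{\underline h_j\underline h_k}$. Also $m_j^{-1/2}\le n^{3/4}\theta_j^{1/3}$. With Lemma 1, this gives
$$\int e_j^2e_k^2\le\|e_je_k\|_\infty\le3n^{3/2}(\theta_j\theta_k)^{1/3},\qquad\int(e_je_k')^2\le6n^{9/2}\theta_j\theta_k,$$
$$\|e_je_k'\|_\infty\le3n^{9/4}\Big(\frac{\theta_j\theta_k}{\min_ih_i}\Big)^{1/2}\lesssim n^{13/4}.$$
Multiplying over coordinates, we obtain for grid nodes
$$\|e_j\mathcal Le_k\|^2\le CM\gamma^2w_{jk},\qquad\|e_j\mathcal Le_k\|_\infty\lesssim n^{3d/2+7/4}\le M\gamma\delta,\tag{11}$$
where
$$w_{jk}=\sum_i\theta_{j_i}\theta_{k_i}\prod_{l\ne i}(\theta_{j_l}\theta_{k_l})^{1/3}.$$
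By (5) with $y=\ell^2$, w.h.p. $|D_{jk}|\le C\gamma\ell\sqrt{w_{jk}}+\tilde O(\gamma\delta)$ for all $j,k$. This is always $\tilde O(\gamma)$.

If one of the $2d$ indices is not critical, then $w_{jk}\le d\,\ell^{2d}\ell^{-2d-4}$, so $D_{jk}=O(\gamma/\ell)$. Critical indices are never adjacent. The only remaining entries are therefore the $D_{jj}$ with $j$ critical, which proves (9).

Both $\|e_je_k\|^2$ and $\|e_je_k\|_\infty$ are $\tilde O(n^{3d/2})$. By (5), the entries of the Gram matrix have error $\tilde O(n^{-1/4})$, which gives the norm comparison. Finally, (4) gives $(e_j,e_k)\lesssim n^{-1/4}$ for critical $j$ and $k\ne j$, and (10) follows. ∎

**Lemma 4 (Limit law).** *$Y_n\to Y$ in law. The variable $Y$ is almost surely positive and finite, has unbounded support, and satisfies (3) when $d=1$.*

*Proof.* In coordinate $i$, count the triples of kinks $x'<x<x''$ for which $(x,n^{3/2}(x-x'),n^{3/2}(x''-x))$ lies in a given bounded box. The mean count tends to the integral of $q_i^3$ over the box. A connected union of overlapping triples with $k\ge4$ points has expected count $O(n^{k-3(k-1)/2})=o(1)$. Thus only disjoint triples contribute to the joint factorial moments, which converge to those of $\Pi_i$, and w.h.p. all counted triples are consecutive.

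The points $(\xi_j,n^{3/2}h_j,n^{3/2}h_{j+1})$ therefore converge to $\Pi_i$ on bounded sets. By the second bound in (6), they also converge on $\{\theta\ge y\}$ for each fixed $y>0$. This region has finite intensity.

Condition on the kinks and consider the finitely many grid nodes with all $\theta_{j_i}\ge y$. The functions $e_j\mathcal Le_j$ have disjoint supports, and their means are $O(1)$ by (1). In one coordinate,
$$\int e_j^4=\frac9{5m_j},\qquad\int(e_je_j')^2=\frac3{h_jh_{j+1}m_j},\qquad\int e_j^3e_j'=0.$$
So $D_{jj}/(\gamma\rho_j)$ has variance $v(p)+o(1)$, where $p$ collects the rescaled triples of $j$, and the covariances tend to zero. By (11), the individual summands are $\tilde O(\delta)$. The Lindeberg theorem shows that these variables are asymptotically independent and normal. This proves convergence when both maxima are restricted to $\{\theta\ge y\}$.

To remove the restriction, fix $\eta>0$ and $K>1$. By (6), all $\theta_k\le K$ except with probability $CK^{-4/3}+o(1)$. On this event, $w_{jj}^3\le C_K\prod_i\theta_{j_i}^2$. Then (5) and (11) give, for large $n$,
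$$\mathbb P\big(|D_{jj}|>\eta\gamma\mid\text{kinks}\big)\le2e^{-c\eta^2/w_{jj}}+n^{-2d}\le C_{\eta,K}\prod_i\theta_{j_i}^2+n^{-2d}.$$
In each coordinate, (6) gives $\mathbb E\sum_{k=1}^n\theta_k^2\mathbf 1_{\{\theta_k\le y\}}\le Cy^{2/3}$ for every $y>0$. Hence the probability that some omitted node has $|D_{jj}|>\eta\gamma$ is at most
$$CK^{-4/3}+C_{\eta,K}\,y^{2/3}+o(1).$$
The same estimate holds for the Poisson model. Letting $y\to0$ and then $K\to\infty$ proves that $Y<\infty$ and that $Y_n\to Y$ in law. Infinitely many $p$ have $v(p)>0$, and the $Z_p$ are independent normals. So $Y$ is positive and has unbounded support.

For $d=1$, the number of points with $\frac12Z_p\sqrt{v(p)}>y$ is Poisson. The condition reads
$$Z_p>0,\qquad ab(a+b)<\frac{3F(x)^2Z_p^2}{4\rho(x)y^2}.$$
The region $\{ab(a+b)<w\}$ has area $\frac12\mathrm B(\frac13,\frac13)w^{2/3}$, and $\mathbb E(Z_p)_+^{4/3}=2^{-1/3}\Gamma(\frac76)/\sqrt\pi$. The mean number of points is therefore $\Lambda y^{-4/3}$. ∎

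### B.4 Trapped Modes

We now work on the events of Lemmas 1–3. For a critical grid node $j$, let $V_j=\bigotimes_iU_{j_i}$.

**Lemma 5 (Each cluster carries $2^d$ trapped modes).** *For each critical grid node $j$ and each $\kappa\in\{\pm1\}^d$, there are $\lambda\in\mathbb C$ and $\psi\in V_j$ with $\|\psi\|_M=1$ such that:*

1. *$|\lambda|\approx n^{5/4}$, and $\psi=\rho_j^{-1/2}\,2^{-d/2}\bigotimes_i(e_{j_i}+\mathrm i\kappa_if_{j_i})+\tilde O(\delta)$ in norm;*
2. *$\operatorname{Re}\lambda=2^{-d}D_{jj}/\rho_j+O(1+\gamma/\ell)$;*
3. *$|\langle\mathcal Lu-\lambda u,\psi\rangle_M|\le n^{-100}\|u\|_M$ for all $u\in V$.*

*Proof.* *Step 1: one coordinate.* The operator $S=P\frac d{dx}$ on $U_j$ is skew-adjoint, and $Se_j=\Omega_jf_j$. Define $J$ by $Je_j=f_j$, $Jf_j=-e_j$, and $J=0$ on the orthogonal complement of these two functions. Then $S-\Omega_jJ$ is the compression of $S$ to $e_j^\perp$.

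If $(u,e_j)=0$, then $|u_j|\lesssim n^{-1/4}\|u\|$ by (4). The entries $(e_k',e_l)$ are $\tilde O(n^{5/4})$ when one index is $j$, and $O(nR^2)$ otherwise. Therefore
$$\|S-\Omega_jJ\|\lesssim n+nR^2\lesssim\delta n^{5/4}.$$

*Step 2: the local eigenproblem.* Define operators $G,B$ on $V_j$ by
$$\langle u,v\rangle_M=\rho_j(u,Gv),\qquad\langle\mathcal Lu,v\rangle_M=\rho_j(u,Bv).$$
The functions $\rho$ and $\rho F$ vary by $\tilde O(R/n)$ over the window, and $\int|\nabla e_k|\,e_l\lesssim n^{3/2}$. Freezing $\rho F$ at $\xi_j$ thus changes the entries of the second form by $\tilde O(Rn^{1/2})$. Replacing $\hat\mu$ by $\mu$ changes them by $\tilde O(\gamma)$. Also $G=1+\tilde O(n^{-1/4})$. Together with Step 1, this gives
$$G^{-1}B=T+\tilde O(\delta n^{5/4}),\qquad T=-\sum_iF_i(\xi_j)\Omega_{j_i}J_i,\tag{12}$$
where $J_i$ acts on the $i$-th tensor factor.

The operator $T$ is skew-adjoint. Its eigenvalues are $\mathrm i\sum_i\kappa_iF_i(\xi_j)\Omega_{j_i}$ with $\kappa\in\{-1,0,1\}^d$. By (8), those with $\kappa\in\{\pm1\}^d$ are simple and lie at distance $\gtrsim n^{5/4}$ from the rest of the spectrum, which contains $0$. Their eigenvectors are the tensor products in item 1.

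Perturbation theory for an isolated simple eigenvalue of a normal matrix now gives $\lambda$ and $\psi$ that satisfy item 1 and $G^{-1}B\psi=\bar\lambda\psi$. Equivalently,
$$\langle\mathcal Lu-\lambda u,\psi\rangle_M=0\qquad\text{for all }u\in V_j.\tag{13}$$

*Step 3: the real part.* Taking $u=\psi$ in (13) gives $\lambda=\langle\mathcal L\psi,\psi\rangle_M$. The coefficient of $e_{j_i}$ in $f_{j_i}$ is $\tilde O(n^{-1/4})$, so item 1 gives $|\psi_j|^2=2^{-d}/\rho_j+\tilde O(\delta)$. The function $\psi$ vanishes on $\partial\mathcal X$ and at all other critical nodes. Item 2 follows from (1) and (9).

*Step 4: localisation.* For indices $k,l$ of the basis of $V_j$, let
$$H_{kl}=\overline{\langle\mathcal Le_k-\lambda e_k,e_l\rangle_M}.$$
By (13), $H$ annihilates the coefficient vector of $\psi$. By (12), Weyl's inequality for singular values and the equivalence of norms, all its other singular values are $\approx n^{5/4}$. Hence
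$$\big(1-H^*H/\|H\|^2\big)^{\lfloor R/3\rfloor}$$
differs from the orthogonal projection onto that vector by at most $\exp(-R\ell^{-C})$.

Since $H_{kl}=0$ for $|k-l|_\infty>1$, the $(k,j)$ entry of this power vanishes when $|k-j|_\infty=R$. As $|\psi_j|\ge c$, we get $|\psi_k|\le C\exp(-R\ell^{-C})$ for such $k$.

If $e_k\notin V_j$, then $\langle\mathcal Le_k-\lambda e_k,\psi\rangle_M$ involves only these outer coefficients, multiplied by entries bounded by a power of $n$. Together with (13), this proves item 3. ∎

For non-normal operators, approximate eigenvectors alone do not locate eigenvalues. The next lemma combines them with an energy bound.

**Lemma 6 (From trapped modes to growth).** *Let $n\ge3$, and let $A$ act on a finite-dimensional Hilbert space. Let $(\lambda_k,\psi^k)$ be fewer than $n$ pairs of numbers and unit vectors such that, for all $u$,*
$$|\langle Au-\lambda_ku,\psi^k\rangle|\le n^{-100}\|u\|,\qquad\operatorname{Re}\langle Au,u\rangle\le\omega\|u\|^2+n^2\sum_k|\langle u,\psi^k\rangle|^2.$$
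*Put $\sigma=\max_k\operatorname{Re}\lambda_k$. Then the following hold for all $t\ge0$.*

1. *$\|e^{tA}\|\le n^3e^{t(\max\{\omega,\sigma\}+1)}$.*
2. *If $\sigma\ge\omega+1$, and $|\langle u,\psi^k\rangle|\ge n^{-5}\|u\|$ for some $k$ with $\operatorname{Re}\lambda_k=\sigma$, then $\|e^{tA}u\|\ge n^{-6}e^{t(\sigma-1)}\|u\|$.*

*Proof.* Let $u(t)=e^{tA}u$ and $\zeta_k=\langle u(t),\psi^k\rangle$. Then $|\dot\zeta_k-\lambda_k\zeta_k|\le n^{-100}\|u(t)\|$. For $a\ge\omega$, put
$$Z=\sum_{\operatorname{Re}\lambda_k>a}|\zeta_k|^2,\qquad E=\|u(t)\|^2+n^4\sum_{\operatorname{Re}\lambda_k\le a}|\zeta_k|^2.$$
We have $E(0)\le n^5\|u\|^2$, and the hypotheses give
$$\tfrac12\dot E\le(a+n^{-2})E+n^2Z.$$
With $a=\max\{\omega,\sigma\}$ we have $Z=0$, and item 1 follows.

For item 2, the pigeonhole principle gives $a\in[\sigma-1,\sigma-1/n]$ such that no $\operatorname{Re}\lambda_k$ lies in $(a,a+1/n)$. Then $\frac12\dot Z\ge(a+1/n)Z-n^{-99}E$. The function $Q=Z-n^{-20}E$ therefore satisfies
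$$\tfrac12\dot Q\ge(a+n^{-1}-n^{-18})Z-(a+n^{-2}+n^{-79})\,n^{-20}E\ge\big(a+\tfrac1{2n}\big)Q.$$
Also $Q(0)\ge(n^{-10}-n^{-15})\|u\|^2\ge n^{-11}\|u\|^2$. Hence
$$n\|u(t)\|^2\ge Z(t)\ge Q(t)\ge n^{-11}e^{2t(\sigma-1)}\|u\|^2.\qquad∎$$

### B.5 Proofs of the Main Results

**Proof of Theorem 1.** Sum item 1 of Lemma 5 over $\kappa$. This writes $e_j$, up to $\tilde O(\delta)$, as a combination of its $2^d$ modes $\psi^{j,\kappa}$ with bounded coefficients. By (10),
$$|u_j|^2\le C\sum_\kappa|\langle u,\psi^{j,\kappa}\rangle_M|^2+\tilde O(\delta^2)\|u\|^2.$$
Insert this into (9), and use (1) and $|D_{jj}|\lesssim\gamma\le n^{5/4}$. It follows that Lemma 6 applies to $\hat{\mathcal L}$ on $(V,\langle\cdot,\cdot\rangle_M)$, with the $\tilde O(1)$ modes of Lemma 5 and $\omega=C(1+\gamma/\ell)$. After enlarging $C$, item 2 of Lemma 5 gives
$$|\max\{\sigma,0\}-\gamma Y_n|\le\omega.$$

If $\sigma\ge\omega+1$, apply Lemma 6 with $u$ equal to a mode of largest real part. Letting $t\to\infty$ gives $|s(\hat{\mathcal L})-\sigma|\le1$. Otherwise, $\gamma Y_n\le2\omega+1$ and $s(\hat{\mathcal L})\le\omega+2$, while $s(\hat{\mathcal L})\ge0$ because $\hat{\mathcal L}1=0$. In both cases,
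$$|s(\hat{\mathcal L})-\gamma Y_n|\le\Delta:=2\omega+2.$$
Together with Lemma 4, this proves the first part of the theorem.

The critical $e_j$ have disjoint supports. So (10) and Bessel's inequality give
$$\sum_{j\text{ critical}}\rho_j|u_j|^2\le\big(1+\tilde O(n^{-1/4})\big)\|u\|_M^2.$$
By (1), (9) and Grönwall's inequality,
$$\|e^{t\hat{\mathcal L}}\|\le(1+o(1))\exp\Big(t\big[\omega_*+2^d\gamma Y_n+o(1+\gamma)\big]\Big)\qquad\text{for all }t\ge0.\tag{14}$$
Since $(Y_n)$ is tight, this proves sufficiency when $\gamma\to0$.

Conversely, suppose $\gamma\ge c>0$ along a subsequence. There, w.h.p. $s(\hat{\mathcal L})\ge\gamma(Y_n-C')$ for a constant $C'$. As $Y$ has unbounded support, $s(\hat{\mathcal L})$ exceeds any given constant with probability bounded away from zero. This excludes every bound $We^{\omega t}$ with fixed constants. ∎

**Proof of Theorem 2.** Let $\hat P$ be the least-squares projection onto $V$, so that $\hat{\mathcal L}=\hat P\mathcal L$. Then
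$$\|\hat{\mathcal L}x_i-IF_i\|_M=\|\hat P(F_i-IF_i)\|_M\le\|F_i-IF_i\|_\infty\le C\ell^2/n^2.$$
With the norm comparison of Lemma 3, this proves the claim about the vector field.

*Upper bound.* Let $\|g\|_{C^2}\le1$. The cube is forward invariant, and $w_\tau=\mathcal K^\tau g$ is bounded in $C^2$ for $0\le\tau\le t$. We have
$$\tfrac d{d\tau}Iw_\tau=\hat{\mathcal L}Iw_\tau+\hat P(I\mathcal Lw_\tau-\mathcal LIw_\tau).$$
On each cell, $\partial_iIw_\tau$ is a convex combination of difference quotients of $w_\tau$ along edges. Thus $\|I\mathcal Lw_\tau-\mathcal LIw_\tau\|_\infty\le C\ell/n$, whatever the shapes of the cells. Duhamel's formula gives, for both choices of $\mathcal E_n$,
$$\mathcal E_n\le\frac{C\ell}n\sup_{\tau\le t}\|e^{\tau\hat{\mathcal L}}\|.\tag{15}$$
If $\gamma/\ell\to0$, then (14) and (15) give $\mathcal E_n\to0$ in probability.

*Lower bound.* We claim that w.h.p.
$$n^{-C}e^{t(\gamma Y_n-\Delta)}-1\le\mathcal E_n\le n^Ce^{t(\gamma Y_n+\Delta)}.\tag{16}$$
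The right inequality follows from (15) and Lemma 6. The left one is trivial unless $\gamma Y_n\ge\Delta$, in which case $\sigma\ge\omega+1$. Let $(\lambda,\psi)$ be a mode with $\operatorname{Re}\lambda=\sigma$, located at the node $j$.

For the first error, place disjoint smooth bumps of radius $n^{-3}$ at the grid nodes. This gives $g$ with $Ig=\psi$ and $\|g\|_{C^r}\le n^C$. Lemma 6 then proves (16).

For the second error, Lemma 6 shows that it suffices to prove $|\langle x,\psi\rangle_M|\ge n^{-5}$. Consider
$$u=x+\lambda^{-1}IF+\lambda^{-2}F(\xi_j)F'(\xi_j)\in V.$$
The window has length $\tilde O(R/n)$, and on it
$$\begin{aligned}\mathcal Lu-\lambda u&=-\lambda x+(F-IF)+\lambda^{-1}\big(F\,(IF)'-F(\xi_j)F'(\xi_j)\big)\\&=-\lambda x-\tfrac12F''(\xi_j)\beta+\tilde O(Rn^{-9/4}).\end{aligned}$$
Apply the norm comparison of Lemma 3 to the sum of the unscaled hats at the nodes of the window. It shows that the window has $\hat\mu$-measure $\tilde O(R/n)$, so $\int|\psi|\,d\hat\mu\lesssim(R/n)^{1/2}$. Item 3 of Lemma 5 now gives
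$$\lambda\langle x,\psi\rangle_M=-\tfrac12F''(\xi_j)\langle\beta,\psi\rangle_M+\tilde O(R^{3/2}n^{-11/4}).$$

We have $\|\beta e_k\|\lesssim n^{-2}$, $\|\beta e_k\|_\infty\lesssim n^{-5/4}$ and $M\ge n^2$. By (5), w.h.p. $\int\beta e_k\,d(\hat\mu-\mu)=\tilde O(n^{-3})$ for all $k$. The $L^2$ norm of $\beta$ on the window is $\tilde O(R^{1/2}n^{-5/2})$. Item 1 of Lemma 5 therefore yields
$$\langle\beta,\psi\rangle_M=\sqrt{\rho_j/2}\,\big((\beta,e_j)\mp\mathrm i(\beta,f_j)\big)+\tilde O(\delta R^{1/2}n^{-5/2}).$$
Both inner products on the right are real. The errors in the last two displays are smaller than $n^{-5/2}$ by a power of $n$. By Lemma 2, $|\lambda\langle x,\psi\rangle_M|\gtrsim n^{-5/2}$, and so $|\langle x,\psi\rangle_M|\gtrsim n^{-15/4}$. This proves (16).

*Conclusion.* If $\gamma/\ell\ge c>0$ along a subsequence, then (16) and the unbounded support of $Y$ give $\mathcal E_n\ge1$ with probability bounded away from zero. If $\gamma/\ell\to\infty$, take logarithms in (16) and use $Y>0$ to obtain the limit law. Since $(\ell/\gamma)^2=M\log^2n/n^{3(d+2)/2}$, the theorem follows. ∎

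**Proof of Proposition 3.** After pruning, all cell lengths lie in $[1/n,C\ell/n]$ w.h.p. Hence
$$\|e_j\mathcal Le_k\|^2\le Cn^{d+2},\qquad\|e_j\mathcal Le_k\|_\infty\le Cn^{d+1},\qquad\|e_je_k\|^2+\|e_je_k\|_\infty\le Cn^d.$$
Apply (5) with $y=(d+1)\ell$ and take a union bound over the $O(n^d)$ nonzero entries. W.h.p., all $D_{jk}$ are $O(1)$ and all errors in the Gram matrix are $O(1/n)$. By (1), $\operatorname{Re}\langle\hat{\mathcal L}u,u\rangle_M\le C\|u\|_M^2$, which gives the semigroup bound. The derivation of (15) is unchanged and gives the bound on $\mathcal E_n$. ∎
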